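# Acyclic Hypergraph Models and the Logic of a Common Plausibility Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed hypergraph semantics for doxastic logic, the tail of a hyperedge holds the agents whose beliefs are correct, and its head holds those who are mistaken. We ask what a directed cycle means and which logic results when cycles are excluded. We consider simple, uniform and tail-complete models for a fixed number $n\ge 2$ of agents, in a language with knowledge, belief, common knowledge and common belief. The logic of finite acyclic models is obtained by adding one Löb-like scheme to the standard system. Among finite models, a stronger form of acyclicity characterizes those whose beliefs come from a common plausibility prior. Their logic needs only one additional scheme, in a single formula variable. With common knowledge but without common belief, this second logic has an explicit infinite axiomatization and, over the usual rules, no finite one. Both logics are EXPTIME-complete. The method also yields a complete infinite axiomatization, the finite model property and EXPTIME-completeness for conditional belief under a well-founded common prior.

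**Keywords:** Doxastic logic, directed hypergraphs, common belief, common priors, agreement theorems, finite axiomatizability.

## 1 Introduction

Simplicial semantics builds global states from the local states of agents [14]. Since a global state always shares its local states with itself, the resulting modalities are factive. Several ways of accommodating false beliefs have been proposed, including repeated colors [8] and a separate subcomplex for each agent [4].

Van Ditmarsch, Gomes, Lehnherr, Müller and Studer [10] give each hyperedge a *direction*. An agent considers a global state possible if her local state lies in its tail. The agents in the head are therefore mistaken. For this semantics, they axiomatize knowledge and consistent belief by a system $\mathsf{EDL}_n$.

Directed hypergraphs come with directed paths and cycles [13], which play no role in [10]. A step along a path has a clear reading: one agent considers it possible that another is mistaken. Consider, for instance, two $a$-colored vertices $u,u'$, two $b$-colored vertices $v,v'$ and the cycle
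$$(\{u\},\{v\}),\quad(\{v\},\{u'\}),\quad(\{u'\},\{v'\}),\quad(\{v'\},\{u\}).$$
Let $p$ hold only at $u$ and $q$ only at $v$. In every global state, $a$ believes $p\leftrightarrow q$ and $b$ believes its negation, so the two agents agree to disagree. This suggests our question: *what is the logic of hypergraph models without directed cycles?*

We show that the language of [10] cannot detect the restriction, and that common belief and common knowledge cannot detect it either if arbitrary infinite models are admitted. On finite models, however, acyclicity is captured by a single additional scheme. A stronger form of acyclicity turns out to mean that all agents derive their beliefs from one ranking of the global states. Writing $C$ for common belief and $C^*\varphi$ for $\varphi\wedge C\varphi$, we prove that all consequences of this assumption in our language follow from
$$C^*\big((B_a\varphi\to B_aC\varphi)\to\varphi\big)\to\varphi .$$
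Common belief is essential here. If only common knowledge is available, infinitely many schemes are needed.

Common priors have been studied extensively since Aumann's agreement theorem [2]. For *probabilistic* priors, Halpern [15] gives a complete axiomatization based on Feinberg's characterization [12], and Lipman [17] shows how little a common prior implies about beliefs of finite order. Bonanno and Nehring [6] relate common priors to the correctness of beliefs. The work closest to ours is that of Dégremont and Roy [9]. They prove an agreement theorem for well-founded common plausibility priors, show that these assumptions are not expressible in the usual language, and derive the theorem in a hybrid extension of that language. We axiomatize all valid consequences of the assumptions, including those involving conditional belief, and show that they are decidable. More recently, Schipper [21] has characterized common prior ranking functions semantically, and Ågotnes [1] has axiomatized common belief as the only modality over arbitrary $\mathsf{KD45}$ models. We know of no earlier completeness theorem for acyclic hypergraph models, or for common belief under a well-founded common plausibility prior.

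Section 2 fixes the setting, and Section 3 introduces the two forms of acyclicity. Section 4 proves completeness. Section 5 treats complexity and the fragment without common belief. Section 6 adds conditional belief, and Section 7 concludes.

## 2 Preliminaries

Fix a set $\mathcal A$ of $n\ge2$ agents and pairwise disjoint, countably infinite sets $\mathsf{Var}_a$ of local variables. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi\mid K_a\varphi\mid C_I\varphi\mid \mathit{CK}_I\varphi\qquad(\emptyset\ne I\subseteq\mathcal A),$$
where $C_I$ is common belief and $\mathit{CK}_I$ is common knowledge. We put $C_I^*\varphi:=\varphi\wedge C_I\varphi$, omit the subscript $I=\mathcal A$, and mark duals by a hat, as in $\hat B_a=\neg B_a\neg$. The fragment without common belief is $\mathcal L^{\mathit{CK}}$. Omitting common knowledge as well gives the language $\mathcal L^K_B$ of [10].

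**Definition 1 (Model).** A *model* consists of a non-empty set of vertices, a coloring $\chi$ of the vertices by agents, a valuation $\ell(v)\subseteq\mathsf{Var}_{\chi(v)}$, and a set of edges. An edge $E$ is a pair of disjoint vertex sets, its *tail* $T(E)$ and its *head* $H(E)$, with union $U(E)$. We require that:

1. $U(E)$ contains exactly one vertex $E^a$ of each color $a$;
2. $U(E)=U(F)$ implies $E=F$;
3. every vertex lies in some tail.

These are the $n$-uniform, simple and tail-complete hypergraph models of [10]. Put $E\rhd_aF$ if $E^a\in T(F)$, and $E\approx_aF$ if $E^a=F^a$. A variable $p\in\mathsf{Var}_a$ is true at $E$ if $p\in\ell(E^a)$. The operators $B_a$ and $K_a$ are the boxes of $\rhd_a$ and $\approx_a$. The operators $C_I$ and $\mathit{CK}_I$ are the boxes of the transitive closures of $\bigcup_{a\in I}\rhd_a$ and $\bigcup_{a\in I}\approx_a$.

The system $\mathsf{EDL}_n$ consists of $\mathsf{KD45}$ for each $B_a$, $\mathsf{S5}$ for each $K_a$, and the schemes
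$$K_a\varphi\to B_a\varphi,\qquad B_a\varphi\to K_aB_a\varphi,\qquad\neg B_a\varphi\to K_a\neg B_a\varphi,$$
together with the locality axiom $(p\to B_ap)\wedge(\neg p\to B_a\neg p)$ for $p\in\mathsf{Var}_a$. We obtain $\mathsf{EDLC}_n$ by adding the following axiom and rule, and their analogues for $K_a$ and $\mathit{CK}_I$:

- (Fix) $C_I\varphi\leftrightarrow\bigwedge_{a\in I}B_a(\varphi\wedge C_I\varphi)$.
- (Ind) From $\xi\to\bigwedge_{a\in I}B_a(\varphi\wedge\xi)$, infer $\xi\to C_I\varphi$.

This system is sound for all models. As usual, it proves $B_a(B_a\varphi\to\varphi)$, makes the group operators normal, and gives $C^*$ the $\mathsf{S4}$ laws. For a literal $l$ over $\mathsf{Var}_a$, locality and consistency of belief give $l\leftrightarrow B_al$, and hence $l\to K_al$.

## 3 Cycles in Hypergraph Models

**Definition 2 (Walks and Cycles).** A *walk* is a finite or infinite sequence $v_0,E_1,v_1,E_2,\dots$ with $v_{i-1}\in T(E_i)$ and $v_i\in U(E_i)$. Its $i$-th step is *strict* if $v_i\in H(E_i)$. A model is

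- *acyclic* if no closed walk of positive length consists of strict steps;
- *strongly acyclic* if no closed walk contains a strict step;
- *grounded* if no infinite walk consists of strict steps;
- *strongly grounded* if no walk has infinitely many strict steps.

The first notion is ordinary acyclicity of a directed hypergraph. By the pigeonhole principle, a finite model is (strongly) acyclic iff it is (strongly) grounded.

**Example 1.** In the cycle from the introduction, move $v$ into the tail of the first edge and $v'$ into the tail of the third. The result is acyclic, but not strongly acyclic. It satisfies $B_a(p\leftrightarrow q)\wedge\neg B_b(p\leftrightarrow q)$ everywhere. Both models extend to $n>2$ by giving each edge its own tail vertices for the other agents.

**Definition 3 (Common Prior).** A *common prior* for a model is a map $\kappa$ from edges to ordinals such that, for all $v\in U(E)$, we have $v\in T(E)$ iff $E$ is $\kappa$-minimal among the edges containing $v$.

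Thus, each agent believes what holds in the most plausible states compatible with her knowledge, and everyone uses the same well-founded ranking.

**Proposition 1.**
1. *A model is grounded iff its vertices can be ranked by ordinals so that, in each edge, all head vertices are below all tail vertices.*
2. *A model is strongly grounded iff it has a common prior.*

The ranks in part 1 may be read as timestamps: mistaken agents have older information than correct ones. Part 2 adapts a familiar cycle argument from revealed preference theory [19]; compare also [20, 21].

*Proof.* Part 1 is the usual characterization of well-founded relations. For part 2, let $\kappa$ be a common prior and let $\rho(v)$ be the least value of $\kappa$ on an edge containing $v$. Along a step we have $\rho(v_i)\le\kappa(E_i)=\rho(v_{i-1})$, and the inequality is strict if the step is. So the model is strongly grounded.

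Conversely, put $w\prec v$ if some walk from $v$ to $w$ contains a strict step. In a strongly grounded model, $\prec$ is well-founded. Its rank function $\rho$ does not increase along steps and decreases along strict steps. Hence the tail vertices of an edge $E$ have a common rank, which exceeds the ranks of its head vertices. Let $\kappa(E)$ be this rank, or $\max_{v\in U(E)}\rho(v)+1$ if the tail is empty. For $v\in U(E)$, we then have $\kappa(E)\ge\rho(v)$, with equality iff $v\in T(E)$. Since every vertex lies in a tail, $\kappa$ is a common prior. ∎

The next proposition explains why we need both group operators and a finiteness condition. Its proof is in Appendix A.

**Proposition 2.** *Every satisfiable formula of $\mathcal L^K_B$ is satisfiable in a strongly grounded model. Every satisfiable formula of $\mathcal L$ is satisfiable in an infinite strongly acyclic model.*

## 4 Soundness and Completeness

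Table 1 contains our two schemes, which resemble the axioms of Löb and Grzegorczyk [7]. In (Acy), there is one formula $\varphi_a$ for each agent, and $\varphi$ abbreviates $\bigwedge_a\varphi_a$. In (CP), the agent $a$ and the formula $\varphi$ are arbitrary.

*Table 1: Schemes excluding cycles.*

| Name | Axiom scheme | Models |
|---|---|---|
| (Acy) | $C^*\bigwedge_a\big((B_a\varphi_a\to B_a\varphi)\to\varphi_a\big)\to\varphi$ | grounded |
| (CP) | $C^*\big((B_a\varphi\to B_aC\varphi)\to\varphi\big)\to\varphi$ | strongly grounded |

**Lemma 1 (Soundness).** *Each scheme in Table 1 is valid in the corresponding models.*

*Proof.* Suppose that (Acy) fails at $E$. Call $(F,a)$ *bad* if $F$ is reachable from $E$ in zero or more doxastic steps and $\varphi_a$ is false at $F$. Some pair $(E,a)$ is bad. If $(F,a)$ is bad, then $B_a\varphi_a\wedge\neg B_a\varphi$ holds at $F$. The first conjunct gives $F^a\in H(F)$. The second gives a bad pair $(F',b)$ with $F^a\in T(F')$. The step from $F^a$ through $F'$ to $F'^b$ is therefore strict, and iteration shows that the model is not grounded.

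For (CP), call a reachable edge bad if $\varphi$ is false there. Again $F^a\in H(F)$ for every bad $F$. The failure of $B_aC\varphi$ at $F$ gives a walk from $F^a$ whose last edge $F'$ is bad. Ending this walk at $F'^a$ makes its last step strict. Iteration produces infinitely many strict steps. ∎

For completeness, we use finite sets of formulas in the manner of Kozen and Parikh [16], and split them into local states as in the canonical model of [10]. The main task is to choose the directions of the edges.

Let $\Sigma$ be a finite set of formulas that is closed under subformulas. For $a\in I$, we require that $C_I\varphi\in\Sigma$ implies $B_aC_I^*\varphi\in\Sigma$, and that $\mathit{CK}_I\varphi\in\Sigma$ implies $K_a(\varphi\wedge\mathit{CK}_I\varphi)\in\Sigma$. The least such set containing a given formula is its *closure*, and it has linearly many members. Let $\Sigma_a$ consist of the members of $\Sigma$ that lie in $\mathsf{Var}_a$ or have the form $B_a\varphi$ or $K_a\varphi$.

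**Definition 4 (Types).** A *type* is a set $\Gamma\subseteq\Sigma$ which, read as a truth assignment, respects $\neg$, $\wedge$, both forms of (Fix), and $K_a\varphi\to\varphi$. Its *local state* of color $a$ is $\Gamma_a:=\Gamma\cap\Sigma_a$, tagged with $a$. The type is *$a$-correct* if $B_a\varphi\in\Gamma$ always implies $\varphi\in\Gamma$.

By (Fix) and the Boolean clauses, a type is determined by its local states. We write $\overline\Gamma$ for the conjunction of the members of $\Gamma$ and the negations of the members of $\Sigma\setminus\Gamma$. For a local state $t$ of color $a$, we define $\overline t$ likewise, relative to $\Sigma_a$. For a set $S$ of types, let $\overline S:=\bigvee_{\Gamma\in S}\overline\Gamma$, and let $S[t]$ be the set of types in $S$ having $t$ as a local state. The *local states of $S$* are those with $S[t]\neq\emptyset$.

A set $W$ of types is *saturated* if every $\Gamma\in W$ satisfies two conditions:

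- If $K_a\varphi\in\Sigma\setminus\Gamma$, then some type in $W[\Gamma_a]$ omits $\varphi$.
- If $\mathit{CK}_I\varphi\in\Sigma\setminus\Gamma$, then $\Gamma$ is connected in $W$, through shared local states with colors in $I$, to a type omitting $\varphi$.

**Definition 5 (Pending States).** Let $\gamma=C_I\varphi\in\Sigma$. A local state $t$ of color $a$ is *$\gamma$-pending* if $a\in I$ and $B_aC_I^*\varphi\notin t$. For sets $S,Z$ of types, $D_\gamma(S,Z)$ is the least set $D$ that contains every $\gamma$-pending state $t$, say of color $a$, for which

- $Z[t]\ne\emptyset$, or
- some $a$-correct type in $S[t]$ omits $\varphi$ or has a local state in $D$.

The *stage* of $t$ is the round in which it enters $D$ when these clauses are iterated from $\emptyset$.

Note that a type omits $\gamma$ iff one of its local states is $\gamma$-pending.

**Lemma 2 (Consistent Types).** *Fix an axiomatic extension of $\mathsf{EDLC}_n$. Let $W$ be the set of types $\Gamma$ with $\overline\Gamma$ consistent, and let $t$ be a local state of $W$ of color $a$.*

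1. *$\vdash\overline W$ and $\vdash\overline t\to K_a\overline{W[t]}$.*
2. *If $\Gamma$ is not $a$-correct, then $\vdash B_a\neg\overline\Gamma$.*
3. *$W$ is saturated.*
4. *If $S,Z\subseteq W$ and $t$ is $\gamma$-pending but not in $D_\gamma(S,Z)$, then $\vdash\overline t\to\hat C\,\overline{W\setminus(S\cup Z)}$.*

*Proof.* Every consistent truth assignment on $\Sigma$ is a type, so $\vdash\overline W$. Introspection and locality give $\vdash\overline t\to K_a\overline t$, and part 1 follows. Part 2 follows from $B_a(B_a\varphi\to\varphi)$.

For part 3, if all types in $W[\Gamma_a]$ contain $\varphi$, then $\vdash\overline\Gamma\to K_a\varphi$ by part 1. If all types in the $I$-component $Y$ of $\Gamma$ contain $\varphi$, then $\vdash\overline Y\to\bigwedge_{b\in I}K_b(\varphi\wedge\overline Y)$, so $\vdash\overline\Gamma\to\mathit{CK}_I\varphi$.

For part 4, let $\gamma=C_I\varphi$, $D=D_\gamma(S,Z)$ and $\varepsilon=\overline{W\setminus(S\cup Z)}$. Let $Y$ be the set of types in $W$ with no local state in $D$, and put $\xi=\overline Y\wedge C\neg\varepsilon$. We claim that every local state $s\notin D$ of $W$ with color $b\in I$ satisfies
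$$\vdash\overline s\wedge C\neg\varepsilon\to B_b(\varphi\wedge\xi).\tag{1}$$
If $s$ is pending, then $Z[s]=\emptyset$, and every $b$-correct type in $S[s]$ contains $\varphi$ and lies in $Y$. Parts 1 and 2 give $\vdash\overline s\to B_b(\varepsilon\vee(\varphi\wedge\overline Y))$, which yields (1). If $s$ is not pending, then $\vdash\overline s\to B_b(\varphi\wedge\gamma)$. Since $\vdash\gamma\to\overline Y$, we again obtain (1).

Consequently $\vdash\xi\to\bigwedge_{b\in I}B_b(\varphi\wedge\xi)$, so $\vdash\xi\to\gamma$ by (Ind). Applying (1) to $t$ gives $\vdash\overline t\wedge C\neg\varepsilon\to B_aC_I^*\varphi$. As $t$ is pending, $\vdash\overline t\to\hat C\varepsilon$. ∎

**Lemma 3 (Truth Lemma).** *Let $W$ be saturated. Suppose that $\tau$ labels the edges of a model by types in $W$ and its vertices by local states, with $\tau(E^a)=\tau(E)_a$ and $\ell(v)=\tau(v)\cap\mathsf{Var}_{\chi(v)}$. Suppose that, for every vertex $v$ of color $a$:*

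- (T1) *every type in $W[\tau(v)]$ labels an edge containing $v$;*
- (T2) *if $v\in T(E)$, then $\tau(E)$ is $a$-correct;*
- (T3) *if $B_a\varphi\in\Sigma\setminus\tau(v)$, then $\varphi\notin\tau(E)$ for some $E$ with $v\in T(E)$;*
- (T4) *if $\tau(v)$ is $C_I\varphi$-pending, then some walk from $v$ through vertices with colors in $I$ has a last edge whose label omits $\varphi$.*

*Then a formula in $\Sigma$ is true at $E$ iff it belongs to $\tau(E)$.*

*Proof.* We use induction on formulas. The atomic and Boolean cases are immediate. For $K_a$, use (T1), saturation and the definition of a type. For $B_a$, use (T2) and (T3).

If $C_I\varphi\in\tau(E)$, then (Fix) and (T2) put both $\varphi$ and $C_I\varphi$ into the label of every $\rhd_a$-successor with $a\in I$. They therefore belong to all labels reachable by such steps. If $C_I\varphi\notin\tau(E)$, some vertex of $E$ has a pending label, and (T4) applies. For $\mathit{CK}_I\varphi$, membership propagates along $\approx_a$ in the same way, while non-membership is witnessed by saturation and repeated use of (T1). ∎

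*Acyclic models.* We first rank local states by how deeply the mistakes they require must be nested.

**Definition 6 (Height Certificate).** Let $t$ be a local state of color $a$ of a set $W$ of types. The *demands* of $t$ are:

- the formula $\top$;
- the formula $\neg\varphi$, for each $B_a\varphi\in\Sigma\setminus t$;
- the formula $\neg\varphi\vee\bigvee_{b\in I\setminus\{a\}}\neg B_bC_I^*\varphi$, whenever $t$ is $C_I\varphi$-pending.

A *witness* for a demand is an $a$-correct type in $W[t]$ that makes it true as a Boolean combination of members of $\Sigma$. Put $X_0=\emptyset$. Let $X_{i+1}$ contain the local states of $W$ each of whose demands has a witness $\Delta$ such that $\Delta_b\in X_i$ whenever $\Delta$ is not $b$-correct. The *height* $h(t)$ is the least $i$ with $t\in X_i$, if there is one.

We call $W$ a *height certificate* if it is saturated, all its local states have a height, and, for each $\gamma$, all its $\gamma$-pending states lie in $D_\gamma(W,\emptyset)$.

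**Lemma 4.** *All types in a height certificate are realized in a finite acyclic model.*

*Proof.* Let $W$ have $m$ local states. All heights and stages are then at most $m$. The vertices of our model are the pairs $(t,i)$ with $h(t)\le i\le2m$, labeled by $t$. We call $i$ the *level* of the vertex.

For every $\Gamma\in W$ and every choice of levels $h(\Gamma_a)\le\lambda(a)\le 2m$, take an edge with label $\Gamma$ on the vertices $(\Gamma_a,\lambda(a))$. Put its $a$-vertex in the tail iff
$$\lambda(a)>\lambda(b)\quad\text{for every $b$ such that $\Gamma$ is not $b$-correct.}$$
Distinct edges have distinct vertex sets. In each edge, all head vertices are below all tail vertices, so the hypergraph is acyclic. Condition (T1) is clear, and (T2) follows by considering $b=a$.

Let $(t,i)$ have color $a$ and consider a demand of $t$. Choose a witness $\Delta$ as in the definition of $h(t)$. Put $\lambda(a)=i$, put $\lambda(b)=h(\Delta_b)<h(t)$ if $\Delta$ is not $b$-correct, and put $\lambda(b)=2m$ for all other $b$. The resulting *standard edge* has $(t,i)$ in its tail. This proves tail-completeness and (T3).

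For (T4), let $t$ be $C_I\varphi$-pending, with stage $d$ in $D_{C_I\varphi}(W,\emptyset)$. We first treat the levels $i\ge m+d$, by induction on $d$. Some $a$-correct $\Delta\in W[t]$ omits $\varphi$ or has a pending state of smaller stage, necessarily of another color. Take the edge labeled $\Delta$ in which $a$ has level $i$ and everyone else has level $i-1$. It has $(t,i)$ in its tail, so we are done or the induction hypothesis applies. In particular, (T4) holds at level $2m$.

For arbitrary $i$, use induction on $h(t)$ and take the standard edge for the third kind of demand. Its label omits $\varphi$ or has a pending state of some color $b\ne a$. In the latter case, that state has smaller height or occurs at level $2m$. Either way, the walk can be completed. Lemma 3 now applies. ∎

**Lemma 5.** *The set $W$ of types consistent with $\mathsf{EDLC}_n+(\mathrm{Acy})$ is a height certificate.*

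*Proof.* Saturation is Lemma 2(3). The condition on pending states follows from Lemma 2(4) with $S=W$ and $Z=\emptyset$.

We next show that $\vdash\overline t\to\hat B_a\delta$ for every demand $\delta$ of a state $t$ of color $a$. Only the third kind needs an argument. Put $\theta=\varphi\wedge\bigwedge_{b\in I\setminus\{a\}}B_bC_I^*\varphi$ and $\xi=(\theta\wedge B_a\theta)\vee C_I\varphi$. Positive introspection gives $\vdash B_a\theta\to B_a(\varphi\wedge\xi)$. Together with the definition of $\theta$ and (Fix), this yields $\vdash\xi\to\bigwedge_{b\in I}B_b(\varphi\wedge\xi)$. By (Ind), $\vdash\xi\to C_I\varphi$, and hence $\vdash B_a\theta\to B_aC_I^*\varphi$. As $t$ is pending, $\vdash\overline t\to\neg B_a\theta$, as required.

Let $\beta_a$ be the disjunction of all $\overline\Gamma$ such that $\Gamma\in W$ is not $a$-correct and $\Gamma_a$ has no height. Put $\beta=\bigvee_a\beta_a$. The increasing sequence $(X_i)$ stabilizes, so a state $t$ without a height has a demand all of whose witnesses contribute to $\beta$. By the preceding paragraph and Lemma 2(1,2),
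$$\vdash\overline t\to\hat B_a\beta\qquad\text{for every such $t$ of color $a$.}\tag{2}$$
It follows that $\vdash\beta_a\to B_a\neg\beta_a\wedge\hat B_a\beta$ for each $a$. Necessitation and (Acy), with $\varphi_a=\neg\beta_a$, give $\vdash\neg\beta$. By (2), no local state of $W$ lacks a height. ∎

*Strongly acyclic models.* Here we construct a common prior, starting with the most plausible types.

**Definition 7 (Layer Certificate).** Let $Z\subseteq W$. A local state $t$ is *open* over $Z$ if $Z[t]=\emptyset$. A set $S\subseteq W\setminus Z$ is a *layer* over $Z$ if, for every $\Gamma\in S$ and every $a$ with $\Gamma_a$ open:

- (L1) $\Gamma$ is $a$-correct;
- (L2) if $B_a\varphi\in\Sigma\setminus\Gamma$, then some type in $S[\Gamma_a]$ omits $\varphi$;
- (L3) if $\Gamma_a$ is $\gamma$-pending, then $\Gamma_a\in D_\gamma(S,Z)$.

A *layer certificate* is a saturated set $W=S_1\cup\dots\cup S_r$ in which each $S_j$ is a layer over $S_{<j}:=\bigcup_{i<j}S_i$.

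For fixed $\Gamma$ and $Z$, these conditions are preserved when $S$ grows. There is therefore a greatest layer over $Z$. It is obtained from $W\setminus Z$ by deleting, one at a time, types that violate a condition relative to the current set.

**Lemma 6.** *All types in a layer certificate are realized in a finite strongly acyclic model.*

*Proof.* Take the local states of $W$ as vertices and its types as edges. Put $\kappa(\Gamma)=j$ for $\Gamma\in S_j$, and direct the edges so that $\kappa$ is a common prior. This gives a model, which is strongly acyclic by Proposition 1. A local state of $\Gamma\in S_j$ lies in its tail iff it is open over $S_{<j}$.

Condition (T1) is immediate, and (L1) gives (T2). For (T3), apply (L2) in the first layer in which the given state occurs. For (T4), let the $\gamma$-pending state $t$ first occur in $S_j$, where $\gamma=C_I\varphi$. By (L3), $t\in D_\gamma(S_j,S_{<j})$. Use induction on $j$, and then on the stage of $t$ in this set. As $t$ is open, it entered the set through some $\Delta\in S_j[t]$, which has $t$ in its tail. Either $\Delta$ omits $\varphi$, or it has a pending state of smaller stage. That state first occurs in $S_j$ or earlier, so the induction hypothesis applies. We conclude by Lemma 3. ∎

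Each instance of (CP) concerns the mistakes of one agent. The next lemma combines different agents. It is a modal version of the fact that a finite union of well-founded relations is well-founded if it is transitive (cf. [11]).

**Lemma 7.** *In $\mathsf{EDLC}_n+(\mathrm{CP})$, let $\beta=\bigvee_a\beta_a$. If $\vdash B_a\neg\beta_a$ and $\vdash\beta_a\to\hat B_a\hat C^*\beta$ for every $a$, then $\vdash\neg\beta$.*

*Proof.* Necessitation and (CP), with $\varphi=\neg\eta$, give the rule
$$\text{from}\quad\eta\to B_a\neg\eta\wedge\hat B_a\hat C\eta,\quad\text{infer}\quad\neg\eta.\tag{3}$$
Define $\Diamond_a\theta:=\hat C^*(\beta_a\wedge\hat B_a\hat C^*\theta)$. We first show that $\vdash\theta\to\Diamond_a\theta$ implies $\vdash\neg\theta$. Put $\eta=\beta_a\wedge\hat B_a\hat C^*\theta$. The assumption says that $\vdash\theta\to\hat C^*\eta$, so $\vdash\eta\to\hat B_a\hat C^*\eta$. Since $\vdash B_a\neg\eta$, the premise of (3) follows. Thus $\vdash\neg\eta$ and $\vdash\neg\theta$.

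We now show, by induction on $|J|$, that $\vdash\theta\to\bigvee_{a\in J}\Diamond_a\theta$ implies $\vdash\neg\theta$. The case $J=\emptyset$ is trivial. Otherwise, choose $c\in J$ and put $\zeta=\neg\Diamond_c\theta$. As $\zeta$ is equivalent to a $C^*$-formula, it provably implies $C^*\zeta$ and every $B_a\zeta$. Hence $\vdash\zeta\wedge\Diamond_a\theta\to\Diamond_a(\theta\wedge\zeta)$, and so
$$\vdash\theta\wedge\zeta\to\bigvee_{a\in J\setminus\{c\}}\Diamond_a(\theta\wedge\zeta).$$
The induction hypothesis gives $\vdash\theta\to\Diamond_c\theta$, whence $\vdash\neg\theta$. Finally, take $\theta=\beta$ and $J=\mathcal A$. ∎

**Lemma 8.** *The set $W$ of types consistent with $\mathsf{EDLC}_n+(\mathrm{CP})$ is a layer certificate.*

*Proof.* By Lemma 2(3), it suffices to find a non-empty layer over every $Z\subsetneq W$. Suppose that there is none. List $W\setminus Z$ in order of deletion as $\Gamma^1,\dots,\Gamma^m$, so that $\Gamma^i$ violates a condition relative to $\{\Gamma^i,\dots,\Gamma^m\}$. Put $\varepsilon_i=\bigvee_{j<i}\overline{\Gamma^j}$. Let $\beta_a$ be the disjunction of all $\overline\Gamma$ such that $\Gamma\in W$ is not $a$-correct and $\Gamma_a$ is open, and put $\beta=\bigvee_a\beta_a$.

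If $\Gamma^i$ violates (L1), then $\vdash\overline{\Gamma^i}\to\beta$. If it violates (L2) for $B_a\varphi$, then every type in $W[\Gamma^i_a]$ omitting $\varphi$ was deleted earlier, so $\vdash\overline{\Gamma^i}\to\hat B_a\varepsilon_i$ by Lemma 2(1). If it violates (L3), then $\vdash\overline{\Gamma^i}\to\hat C\varepsilon_i$ by Lemma 2(4). Induction on $i$ yields
$$\vdash\overline{W\setminus Z}\to\hat C^*\beta.\tag{4}$$
For open $t$ we have $W[t]\subseteq W\setminus Z$. Thus (4), Lemma 2(1) and consistency of belief give $\vdash\beta_a\to\hat B_a\hat C^*\beta$. Also $\vdash B_a\neg\beta_a$ by Lemma 2(2). By Lemma 7, $\vdash\neg\beta$. Now (4) contradicts the consistency of the types in $W\setminus Z$. ∎

**Theorem 1 (Soundness and Completeness).** *Let $\varphi\in\mathcal L$.*

1. *$\mathsf{EDLC}_n+(\mathrm{Acy})\vdash\varphi$ iff $\varphi$ is valid in all grounded models iff $\varphi$ is valid in all finite acyclic models.*
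2. *$\mathsf{EDLC}_n+(\mathrm{CP})\vdash\varphi$ iff $\varphi$ is valid in all models with a common prior iff $\varphi$ is valid in all finite strongly acyclic models.*

*Proof.* The implications from left to right follow from Lemma 1 and Proposition 1. If $\varphi$ is not provable, let $\Sigma$ be its closure. Some consistent type omits $\varphi$. Lemmas 4 and 5, or Lemmas 6 and 8, realize this type in a finite model of the required kind. ∎

**Example 2.** The agreement theorem $\neg C_{\{a,b\}}(B_a\varphi\wedge\neg B_b\varphi)$ of [9] has a short derivation from (CP). Put $\delta=C^*_{\{a,b\}}(B_a\varphi\wedge\neg B_b\varphi)$ and $\eta=\delta\wedge\neg\varphi$. Then $\delta$ implies $B_a\neg\eta$, $B_a\delta$ and $\hat B_b\eta$. Rule (3) gives $\neg\eta$, and hence $\neg\delta$. The theorem follows by (Fix) and consistency of belief.

By Example 1, it does not follow from (Acy). Grounded models do validate the weaker formula $\neg C_{\{a,b\}}(B_a\varphi\wedge B_b\neg\varphi)$. Indeed, where this formula fails, no edge reachable by $a$ and $b$ has both agents in its tail, so an alternating walk consists of strict steps. The cycle from the introduction refutes even the weaker formula. The logics $\mathsf{EDLC}_n$, $\mathsf{EDLC}_n+(\mathrm{Acy})$ and $\mathsf{EDLC}_n+(\mathrm{CP})$ thus form a strictly increasing chain.

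## 5 Complexity and the Role of Common Belief

**Theorem 2 (Complexity).** *Both logics in Theorem 1 are EXPTIME-complete.*

*Proof.* The lower bound is proved in Appendix B. By Section 4, a formula is satisfiable in the relevant class iff it belongs to a type in a certificate over its closure. We compute the greatest certificate by elimination, following Pratt [18].

Start with the set $W$ of all types and repeatedly delete those that violate saturation. In the acyclic case, also delete types with a local state that has no height, or that is $\gamma$-pending but outside $D_\gamma(W,\emptyset)$. All these requirements are monotone in $W$, so no member of a height certificate is ever deleted.

In the strongly acyclic case, form a set $Z$ by starting from $\emptyset$ and adding greatest layers until only the empty layer remains. Then delete $W\setminus Z$. To see that a layer certificate $S_1\cup\dots\cup S_r\subseteq W$ survives, suppose that $j$ is least with $S_j\not\subseteq Z$. A state that is open over $Z$ is open over $S_{<j}$ and occurs in no type of $Z$. Induction on stages also gives $D_\gamma(S_j,S_{<j})\subseteq D_\gamma(S_j\setminus Z,Z)$. Hence $S_j\setminus Z$ is a non-empty layer over $Z$, a contradiction.

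When no deletion is possible, $W$ is a certificate. The procedure takes time polynomial in $2^{|\Sigma|}$. ∎

We now turn to $\mathcal L^{\mathit{CK}}$. Let $\mathsf{EDLC}_n^-$ be the restriction of $\mathsf{EDLC}_n$ to this fragment. Define $B^{\le0}\varphi:=\varphi$ and $B^{\le k+1}\varphi:=\varphi\wedge\bigwedge_bB_bB^{\le k}\varphi$. With $\varphi=\bigwedge_a\varphi_a$, consider the schemes
$$\mathit{CK}\bigwedge_a\big((B_a\varphi_a\to B_aB^{\le k}\varphi)\to\varphi_a\big)\to\varphi.\tag{CP$_k$}$$
In the following theorem, a scheme may contain metavariables for arbitrary formulas and for local variables of specified agents.

**Theorem 3 (The Fragment without Common Belief).** *In $\mathcal L^{\mathit{CK}}$:*

1. *$\mathsf{EDLC}_n^-+(\mathrm{CP}_0)$ is sound and complete for finite acyclic models.*
2. *$\mathsf{EDLC}_n^-+\{(\mathrm{CP}_k)\mid k\ge0\}$ is sound and complete for finite strongly acyclic models.*
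3. *No extension of $\mathsf{EDLC}_n^-$ by finitely many axiom schemes is sound and complete for finite strongly acyclic models.*

*Proof.* For soundness, define bad pairs as for (Acy) in Lemma 1. Successive bad pairs are now joined by walks of at most $k+1$ steps, the last of which is strict.

For completeness, note that no state is pending and that Lemma 2(1–3) does not use common belief. The proof of Lemma 5 applies with $(\mathrm{CP}_0)$ in place of (Acy), giving part 1. In Lemma 8, only (L1) and (L2) can fail, so (4) becomes $\vdash\overline{W\setminus Z}\to\neg B^{\le m}\neg\beta$. Hence $\vdash\beta_a\to B_a\neg\beta_a\wedge\neg B_aB^{\le m}\neg\beta$. Now $(\mathrm{CP}_m)$ gives $\vdash\neg\beta$, and part 2 follows.

For part 3, fix agents $a\ne b$ and a positive multiple $L$ of four. Let $G_L$ have vertices $v_0,\dots,v_{L-1}$, colored alternately $a$ and $b$, starting with $a$. Its edge $E_k$ contains $v_k$ and $v_{k+1}$, with indices modulo $L$, and its own vertices for all other agents. All heads are empty, except that $H(E_{L-1})=\{v_0\}$.

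*Claim. If $\theta\in\mathcal L^{\mathit{CK}}$ is valid in finite strongly acyclic models, then, for all sufficiently large $L$, it is valid on $G_L$ under every valuation.*

Let $\Sigma$ be the closure of $\theta$, let $L>2^{|\Sigma|+1}$, and fix a valuation. Let $\Gamma^k$ be the type true at $E_k$. These types form a saturated set $W$. There are even indices $i<j\le L-2$ with $\Gamma^i=\Gamma^j$. Put $S_1=\{\Gamma^0,\dots,\Gamma^j\}$.

The set $S_1$ is a layer over $\emptyset$. Condition (L1) holds because $E_0,\dots,E_j$ have empty heads. For (L2), every vertex of these edges other than $v_{j+1}$ lies only in tails of edges among $E_0,\dots,E_j$. The exception $v_{j+1}$ has the same local state as $v_{i+1}$, which supplies the required types.

Moreover, $W\setminus S_1$ is a layer over $S_1$. The only head vertex, $v_0$, does not have an open state, which gives (L1). A type with an open state is not in $S_1$, so the witnesses present in $G_L$ give (L2). Thus $W$ is a layer certificate. By Lemma 6, all its types contain $\theta$, proving the claim.

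Now consider a sound scheme. Form an instance $\theta$ by replacing its $i$-th formula metavariable by $(r\wedge p_i)\vee(\neg r\wedge q_i)$, with fresh $r\in\mathsf{Var}_b$ and $p_i,q_i\in\mathsf{Var}_a$. Replace the other metavariables by distinct fresh variables. If $r$ holds exactly at $v_1,v_5,\dots$, it distinguishes the two edges at each $a$-vertex. The substituted formulas can then define arbitrary sets of edges. Hence, if any instance of the scheme fails on $G_L$ under some valuation, so does $\theta$.

By the claim, any finite set of sound schemes is therefore valid on some $G_L$ under all valuations. The rules preserve this property. Choose a valuation and Boolean formulas $e_k$ true exactly at $E_k$. Then $E_0$ satisfies
$$\sigma_L:=e_0\wedge\mathit{CK}(e_{L-1}\to B_a\neg e_{L-1})\wedge\bigwedge_{k<L}\mathit{CK}\big(e_k\to\hat B_{\chi(v_{k+1})}e_{k+1}\big).$$
In any model satisfying $\sigma_L$, the last conjunct produces an infinite walk, and the middle conjunct makes one step in every round strict. Thus $\neg\sigma_L$ is valid in finite strongly acyclic models but is not derivable from the given schemes. ∎

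## 6 Conditional Belief

A common prior also determines what agents believe under a supposition. Extend $\mathcal L$ by formulas $B_a^\psi\varphi$, and identify $B_a$ with $B_a^\top$. A *ranked model* is a model together with a common prior $\kappa$. The formula $B_a^\psi\varphi$ is true at $E$ if $\varphi$ holds at all $\kappa$-minimal edges among those that contain $E^a$ and satisfy $\psi$.

Let $\mathsf{CDLC}_n$ extend $\mathsf{EDLC}_n$ by the following principles of conditional belief (cf. [3, 5]): the distribution axiom for each $B_a^\psi$, and
$$B_a^\psi\psi,\qquad K_a\varphi\to B_a^\psi\varphi,\qquad B_a^\psi\varphi\to K_aB_a^\psi\varphi,\qquad\neg B_a^\psi\varphi\to K_a\neg B_a^\psi\varphi,$$
$$K_a(\psi\to\pi)\wedge\hat B_a^\pi\psi\to\big(B_a^\psi\varphi\leftrightarrow B_a^\pi(\psi\to\varphi)\big).\tag{Min}$$
These are valid in ranked models. In particular, the premise of (Min) ensures that the minimal $\psi$-edges at the agent's vertex are exactly its minimal $\pi$-edges that satisfy $\psi$.

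For formulas $\psi_1,\dots,\psi_m$, put $\pi=\bigvee_i\psi_i$ and $\varepsilon_i=\bigvee_{j<i}\psi_j$, and consider
$$\pi\to\neg\mathit{CK}\neg\bigvee_{i\le m}\Big(\psi_i\wedge C\neg\varepsilon_i\wedge\bigwedge_a\big(\hat B_a^\pi\psi_i\wedge B_a^\pi\neg\varepsilon_i\big)\Big).\tag{Agr$_m$}$$

**Theorem 4 (Conditional Belief under a Common Prior).** *The system $\mathsf{CDLC}_n+\{(\mathrm{Agr}_m)\mid m\ge1\}$ is sound for ranked models and complete for finite ranked models. Its set of theorems is EXPTIME-complete.*

*Proof.* *Soundness.* Suppose that $\pi$ holds at an edge. Let $P$ be the set of $\kappa$-minimal $\pi$-edges in its connected component. Choose the least $i$ such that $\psi_i$ holds at some $F\in P$. No edge in $P$ satisfies $\varepsilon_i$. For each $a$, the minimal $\pi$-edges containing $F^a$ include $F$ and lie in $P$. Since doxastic steps do not increase $\kappa$, every $\pi$-edge reachable from $F$ by such steps also lies in $P$. So $F$ satisfies the $i$-th disjunct.

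*Certificates.* Count $\psi$ and $\varphi$ as subformulas of $B_a^\psi\varphi$, and include $B_a^\psi\varphi$ in $\Sigma_a$. Write $S[t,\psi]=\{\Delta\in S[t]\mid\psi\in\Delta\}$. Add to saturation the requirement that $B_a^\psi\varphi\in\Sigma\setminus\Gamma$ implies $W[\Gamma_a,\psi]\neq\emptyset$. In Definition 7, retain (L3) and replace (L1) and (L2) by the following condition on every $\Gamma\in S$:

- (L) Let $B_a^\psi\varphi\in\Sigma$, $\psi\in\Gamma$ and $Z[\Gamma_a,\psi]=\emptyset$. If $B_a^\psi\varphi\in\Gamma$, then $\varphi\in\Gamma$. Otherwise, some type in $S[\Gamma_a,\psi]$ omits $\varphi$.

For $\psi=\top$, this gives (L1) and (L2), so the construction of Lemma 6 applies. The truth lemma has one new case. If $W[\Gamma_a,\psi]$ is empty, then $B_a^\psi\varphi$ is vacuously true at $\Gamma$ and belongs to $\Gamma$ by saturation. Otherwise, its minimal members form the first non-empty set $S_j[\Gamma_a,\psi]$. By (L), they all contain $\varphi$ iff $B_a^\psi\varphi\in\Gamma$.

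*Completeness.* Let $W$ be the set of consistent types. The proof of Lemma 2 is unchanged. The new saturation clause follows from its part 1 and $\vdash K_a\neg\psi\to B_a^\psi\varphi$.

Suppose that there is no non-empty layer over some $Z\subsetneq W$. List $W\setminus Z$ in order of deletion as in Lemma 8, and put $\psi_i=\overline{\Gamma^i}$. We refute the $i$-th disjunct of $(\mathrm{Agr}_m)$ for each $i$. If $\Gamma^i$ violates (L3), then $\vdash\psi_i\to\hat C\varepsilon_i$, which suffices.

Suppose instead that $\Gamma^i$ violates (L) for $B_a^\psi\varphi$. Then $\vdash\psi_i\to\psi\wedge K_a(\psi\to\pi)$. By (Min), the disjunct implies
$$B_a^\psi\varphi\leftrightarrow B_a^\pi(\psi\to\varphi).$$
If $B_a^\psi\varphi\in\Gamma^i$ and $\varphi\notin\Gamma^i$, then $\psi_i$ implies the left side, while $\hat B_a^\pi\psi_i$ refutes the right side. If $B_a^\psi\varphi\notin\Gamma^i$, then $\psi_i$ refutes the left side. In this case, all types in $W[\Gamma^i_a,\psi]$ omitting $\varphi$ were deleted earlier, so $\vdash\psi_i\to K_a(\psi\wedge\neg\varphi\to\varepsilon_i)$. Together with $B_a^\pi\neg\varepsilon_i$, this gives the right side.

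Every disjunct is thus inconsistent, and $(\mathrm{Agr}_m)$ yields $\vdash\neg\pi$, a contradiction. So $W$ is a layer certificate, and every consistent formula has a finite ranked model.

*Complexity.* The elimination argument of Theorem 2 applies, with $Z[t,\psi]=\emptyset$ in place of openness for condition (L). The lower bound is inherited from $\mathcal L$. ∎

**Remark.** The local character of the variables is inessential to this completeness proof. Drop the locality axiom, omit variables from local states, and use types as the worlds of a Kripke model. The same argument then gives completeness, the finite model property and the exponential upper bound for ordinary epistemic-plausibility models with a common, total and well-founded plausibility preorder.

## 7 Conclusion

In finite hypergraph models, the absence of directed cycles ranks mistaken local states below correct ones, and strong acyclicity amounts to a common plausibility prior. With common belief, each condition is axiomatized by one additional scheme. With common knowledge alone, the first still needs one scheme, whereas the second needs infinitely many.

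We have assumed tail-completeness throughout, so merely introspective belief remains to be treated. Distributed belief is another natural extension. Our constructions identify edges through their individual local states and do not preserve which larger faces they share, so this case calls for a different argument.

## A Proof of Proposition 2

Let $M$ be a model, and let $J$ be either $\mathbb Z$ or $\{0,\dots,d\}$. Take vertices $(v,i)$ for $i\in J$, with the color and valuation of $v$. For each edge $E$ and each $\lambda:\mathcal A\to J$ whose values differ by at most one, take an edge $(E,\lambda)$ on the vertices $(E^a,\lambda(a))$. Its $a$-vertex is in the tail iff $E^a\in T(E)$ and $\lambda(a)>\lambda(b)$ for all $b\ne a$. There is one exception: if $J$ is finite and $\lambda$ is constantly zero, all vertices go in the tail.

This is a model in which levels never increase along a step and always decrease along a strict step. It is therefore strongly acyclic, and it is strongly grounded if $J$ is finite.

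If $\lambda(a)-1\in J$, the $\rhd_a$-successors of $(E,\lambda)$ project onto exactly the $\rhd_a$-successors of $E$. The same holds for $\approx_a$, and all levels in these successors are at least $\lambda(a)-1$. For $J=\mathbb Z$, the projection is thus a surjective bounded morphism and preserves all formulas of $\mathcal L$. For finite $J$, induction shows that $(E,\lambda)$ and $E$ agree on formulas of $\mathcal L^K_B$ of modal depth at most $\min\lambda$. It remains to take $d$ to be the depth of the given formula and $\lambda$ constantly $d$. ∎

## B The Lower Bound in Theorem 2

It is EXPTIME-hard to decide whether a formula $\psi$ of basic modal logic is true at all worlds of some Kripke model [22]. Fix agents $a\neq b$. For $c\in\{a,b\}$, let $c'$ be the other agent. Choose variables in $\mathsf{Var}_c$ as follows: $q^c_\theta$ for each subformula $\theta$ of $\psi$, and $r^c_i$ for each $i\in\mathbb Z_3$.

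Let $\alpha$ state, for both $c$, that $q^c_\psi$ holds, that exactly one $r^c_i$ holds, that the $q^c_\theta$ respect the Boolean connectives, and that
$$r_i^c\to\big(q^c_{\Box\theta}\leftrightarrow K_c(r^{c'}_{i+1}\to q^{c'}_\theta)\big)$$
for all $i$ and all subformulas $\Box\theta$. The formula $\mathit{CK}\alpha$ has polynomial size.

Suppose that $\mathit{CK}\alpha$ holds at an edge. Take the $a$- and $b$-vertices of its component as worlds. Let $u$ see $v$ if they have different colors, share an edge, and the $r$-index of $v$ is that of $u$ plus one. By induction, $\theta$ holds at a $c$-colored world iff $q^c_\theta$ does. Hence $\psi$ holds everywhere.

Conversely, let $\psi$ hold throughout a Kripke model with relation $R$. Take vertices $(w,i,c)$, at which $r^c_i$ and the variables $q^c_\theta$ with $\theta$ true at $w$ hold. Join $(w,i,c)$ to $(w',i+1,c')$ whenever $wRw'$, and join $(w,i,a)$ to $(w,i,b)$. Give each other agent one vertex belonging to all edges, and leave all heads empty. This model is strongly grounded and satisfies $\mathit{CK}\alpha$. By Theorem 1, the reduction applies to both logics. ∎
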